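# Finite-sample efficiency over designs with leverage points and the least maximum mean squared error in regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust regression estimators may be compared through their minimum efficiency over a few designs and their maximum mean squared error (MSE) under contamination. We study what can be achieved when the few designs are replaced by all those in which no $m$ rows have joint leverage above $\ell<1$. For normal errors, $p$ coefficients and $m$ outliers that may depend on the data, we give a finite-sample lower bound on the maximum MSE of every regression-equivariant estimator with a prescribed efficiency over these designs. For large $p$, $m\ge p$ and fixed $\ell$ near one, the bound is about four times the MSE of least squares on the clean data. A version of the distance-constrained maximum likelihood estimator attains it asymptotically, under conditions that require a clean design of low leverage, a vanishing contamination rate and $\log(1/(1-\ell))=o(n)$. Under the same conditions, when $p\to\infty$ or $\ell\to1$, we also find the optimum for outliers fixed in advance. It is attained by a pretest estimator.

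## 1 Introduction

Maronna and Yohai (2013) proposed to raise the finite-sample efficiency of a robust estimator by maximizing the likelihood in a ball around it. In regression, their distance-constrained maximum likelihood (DCML) estimator moves from an MM-estimator towards least squares (LS) until the squared distance reaches $\delta=0.3p/n$. Their simulations judge it by its minimum efficiency over five distributions of the predictors and by its maximum MSE for contaminated samples with normal predictors. DCML improves on the MM-estimator in both. It is natural to ask how good this pair of figures can be if the minimum is taken over a full class of designs.

Some restriction on the class is needed. Morgenthaler (1991) and Stefanski (1991) pointed out that leverage points can make the efficiency of high-breakdown estimators arbitrarily small; see also Coakley et al. (1994). Davies (1993, Section 7) argued, on the other hand, that efficiency and high breakdown are not inherently in conflict. To our knowledge the optimal trade-off has not been determined. This paper determines it when the contamination rate is small.

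Consider the model $y=X\beta+\sigma u$, where $X$ is $n\times p$ and $u\sim N_n(0,I)$. Let $X_J$ be the submatrix with rows in $J$. Define the *joint leverage*
$$\ell_m(X)=\max_{|J|\le m}\ \max_{b\neq0}\frac{\|X_Jb\|^2}{\|Xb\|^2},$$
with $\ell_m(X)=1$ if $X$ has rank less than $p$. For $m=1$ this is the largest diagonal element of the hat matrix. Given $\eta>0$ and $0<\ell<1$, let $\mathcal E$ be the class of Borel estimators $T$ that satisfy $T(X,y+Xb)=T(X,y)+b$ and
$$E\|X(T-\beta)\|^2\le(1+\eta)p\sigma^2\quad\text{whenever }\ell_m(X)\le\ell .\tag{1}$$
Thus their efficiency is at least $1/(1+\eta)$ at all these designs.

To measure robustness, let the first $n-m$ observations follow the model with a design $X_0$, and let the last $m$ be arbitrary outliers $(X_1,y_1)$. Put
$$M_{\rm ad}(T)=E\sup_{X_1,y_1}\frac{\|X_0(T-\beta)\|^2}{\sigma^2},\qquad M_{\rm fix}(T)=\sup_{X_1,y_1}E\frac{\|X_0(T-\beta)\|^2}{\sigma^2}.$$
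In $M_{\rm ad}$ the outliers adapt to the clean data, as in the definition of the breakdown point. In $M_{\rm fix}$ they are fixed before the errors are drawn, as in the simulations mentioned above. For LS applied to the clean observations both quantities equal $p$.

Let $\chi_j$ be the norm of a standard normal vector in $R^j$. Put $k=\min(m,p)$, $L=\log(2/(1-\ell))$ and
$$r(\ell)=\min\left\{r\ge0:\ E(\sqrt\ell\,\chi_k-r)_+^2\le\eta p(1-\ell)\right\},\qquad \tau=\max_{0\le j\le k}(q_j-2j),\tag{2}$$
where $q_0=0$ and $P(\chi_j^2>q_j)=e^{-L}$. We prove that
$$\inf_{T\in\mathcal E}M_{\rm ad}(T)\sim E(\chi_p+r(\ell))^2,\qquad \inf_{T\in\mathcal E}M_{\rm fix}(T)\sim p+\tau .$$
Both relations need assumptions A–C of Section 4, and the second also needs $p+L\to\infty$. The assumptions cover, for instance, normal predictors with $m=O(p)$, $p+L=o(n)$ and $\ell$ bounded away from zero. The first infimum is attained by an estimator of DCML form with a new choice of initial estimator, weights and radius.

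The sharp results do not cover a fixed positive contamination rate. No column is protected, so an intercept column may be contaminated too. Our estimators involve searches over subsets and are meant to show what is attainable.

Rules that limit the distance to a safe estimator go back to Hodges and Lehmann (1952) and Efron and Morris (1971). Bickel (1983, 1984) studied minimax estimation subject to doing well under a submodel; see also Brown and Low (1996) and Armstrong et al. (2024). For one fixed outlier at a known row, our second problem is essentially Bickel's scalar problem, where a logarithmic price is known. Here there are many outliers, their positions are unknown to the estimator, and the design varies. Iverson et al. (2026) showed that a fraction $\varepsilon$ of adaptive outliers moves any rate-optimal estimator of a normal mean by at least order $\varepsilon+\sqrt{\varepsilon p/n}$. We shall see that (1) can force a displacement of order $\sqrt{p/n}$ in regression even as $\varepsilon\to0$.

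Section 2 gives the finite-sample lower bound and Section 3 constructs the estimators. Section 4 proves the two asymptotic relations. Section 5 treats random predictors.

## 2 Lower bound

From now on $\beta=0$ and $\sigma=1$. The lower bounds therefore hold even if $\sigma$ is known, while the estimators of Section 3 are scale-equivariant.

For a set $J$ of rows put $S_J=X_J'X_J$ and $\|b\|_J=\|X_Jb\|$, and call $\hat\beta_J$ and $\mathrm{RSS}_J$ the LS estimator and the residual sum of squares on $J$. For the whole sample we write $S$, $\hat\beta_{\rm LS}$ and $\mathrm{RSS}$. Let $G=\{1,\dots,n-m\}$ and
$$\xi=\hat\beta_G,\qquad\alpha=\ell_{2m}(X_0),\qquad\mu=m\log(en/m).$$
Note that $\binom nm\le e^\mu$ and $\mu\ge\max(m,\log n)$.

For a regression-equivariant $T$, the difference $T-\hat\beta_{\rm LS}$ is a function of the LS residuals and so is independent of $\hat\beta_{\rm LS}$. Hence the inequality in (1) is equivalent to
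$$E\|X(T-\hat\beta_{\rm LS})\|^2\le\eta p.\tag{3}$$

We first collect some standard inequalities. Put $g(x)=E(\sqrt\ell\chi_k-x)_+^2$.

**Lemma 1.** *Let $x,s\ge0$.*

*(a) If $Z$ is normal with identity covariance, then $P(\|Z\|>(E\|Z\|^2)^{1/2}+s)\le e^{-s^2/2}$. In particular $P(\chi_j^2>2j+4x)\le e^{-x}$.*

*(b) If $P(\chi_j>x)\le1/2$, then $P(\chi_j>x+s)\le e^{-s^2/2}P(\chi_j>x)$.*

*(c) $g(x+s)\le e^{-s/\sqrt k}g(x)$.*

*(d) $P(\chi_\nu^2\le\nu e^{-z})\le e^{-x}$ for $z=2\sqrt{x/\nu}+2x/\nu$.*

**Proof:** Part (a) is Gaussian concentration.

For (b), write $P(\chi_j\le x)=\Phi(z)$ with $z\ge0$. The Gaussian isoperimetric inequality gives $P(\chi_j>x+s)\le1-\Phi(z+s)\le e^{-s^2/2}(1-\Phi(z))$.

For (c), $g$ is a convolution of log-concave functions and hence is log-concave. Since $E\chi_k\ge\sqrt k/2$, we have $-g'(0)/g(0)=2E\chi_k/(k\sqrt\ell)\ge1/\sqrt k$.

For (d), the Chernoff bound is $\exp\{-\nu(z-1+e^{-z})/2\}$, and $z-1+e^{-z}\ge z^2/(2+z)\ge2x/\nu$. ∎

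### 2.1 Adaptive outliers

Given the clean data, consider the set of values to which the outliers can drive $T$. Efficiency forces this set to come close to every value that good leverage points could plausibly suggest, so it behaves like a confidence region. Adaptive outliers can then choose its farthest point. The next lemma shows that a ball is the best shape for it. The argument is the averaging over directions familiar from Urysohn's inequality.

**Lemma 2.** *Let $A\subset R^p$ be a nonempty random set with jointly measurable support function $h(v)=\sup_{z\in A}v'z$. There is a constant $w\in[0,\infty]$, depending only on the law of $A$, such that for every spherically distributed $Z\ne0$ independent of $A$,*
$$E\sup_{z\in A}\|Z+z\|^2\ge E(\|Z\|+w)^2,\qquad E\big(\|Z\|-h(Z/\|Z\|)\big)_+^2\ge E(\|Z\|-w)_+^2 .$$

**Proof:** The direction $U=Z/\|Z\|$ is uniform, and $U$, $\|Z\|$ and $A$ are independent. Put $\bar h=(h(U)+h(-U))/2\ge0$ and $w=E\bar h$. Let $f(t)$ be either $(\rho+t)_+^2$ or $(\rho-t)_+^2$, extended to $t=\infty$ by continuity. Symmetry and convexity give $Ef(h(U))\ge Ef(\bar h)\ge f(w)$. Now condition on $\|Z\|=\rho$, and note that $\sup_{z\in A}\|Z+z\|\ge(\|Z\|+h(U))_+$. ∎

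**Theorem 1.** *Let $\alpha<\ell$ and $\lambda=(\ell-\alpha)/(1-\alpha)$. Then every $T\in\mathcal E$ satisfies*
$$M_{\rm ad}(T)\ge E(\chi_p+r(\lambda))^2 .$$

**Proof:** We may assume $X_0'X_0=I$, since for a fixed nonsingular $B$ the estimator $BT(XB,y)$ also belongs to $\mathcal E$. Then $\xi\sim N_p(0,I)$, independently of the clean residual vector $e_0$. Let $A=A(e_0)$ be the set of values of $T$ when the first $n-m$ observations are $(X_0,e_0)$ and the last $m$ are arbitrary. Its support function is a supremum of a Borel function over a Euclidean parameter, so it is universally measurable. By equivariance, the values attainable from the actual clean sample form the set $\xi+A$. Lemma 2 gives $M_{\rm ad}(T)\ge E(\chi_p+w)^2$. It remains to show that $w\ge r(\lambda)$.

Let $a=\lambda/(1-\lambda)$ and let $V$ be a $p\times k$ matrix with orthonormal columns. Form $X$ by appending to $X_0$ the $k$ rows of $\sqrt aV'$ and $m-k$ zero rows. Then $S=I+aVV'\preceq(1+a)I$. Deleting any $m$ rows leaves a cross-product matrix that is at least $(1-\alpha)I\succeq(1-\ell)S$. Hence $\ell_m(X)\le\ell$, and (3) applies.

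Let all $n$ observations follow the model with this design. Then $W=\hat\beta_{\rm LS}-\xi$ is independent of $e_0$, and is centered normal with covariance $I-S^{-1}=\lambda VV'$. Put $U=W/\|W\|$, which lies in the range of $V$. Since $T-\xi\in A$,
$$\|X(T-\hat\beta_{\rm LS})\|^2\ge(1+a)\{U'(W-(T-\xi))\}^2\ge\frac{(\|W\|-h(U))_+^2}{1-\lambda}.$$
Take expectations and average over a uniformly distributed $V$. Then $W$ is spherical and independent of $A$, and $\|W\|$ is distributed as $\sqrt\lambda\chi_k$. By (3) and Lemma 2,
$$E(\sqrt\lambda\chi_k-w)_+^2\le\eta p(1-\lambda),\tag{4}$$
that is, $w\ge r(\lambda)$. ∎

### 2.2 Breakdown

Condition (1) also limits the number of outliers that can be resisted. Suppose that there are $m'\ge m/\ell$ outliers, and that the remaining $n-m'$ rows satisfy $\ell_m(X_0)\le\ell$ and $X_0'X_0=I$. Append $m'$ copies of the row $\sqrt{a/m'}\,v'$, where $\|v\|=1$. The resulting design has $\ell_m(X)\le\ell$ for every $a$. The proof above gives (4) with $k=1$ for all $\lambda<1$, which forces $w=\infty$. So every $T\in\mathcal E$ has infinite MSE under $m'$ adaptive outliers. For this reason our estimators are tuned to $m$, and do not aim at a 50% breakdown point.

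## 3 Estimators

Assume $\nu=n-2m-p\ge1$, and write $r=r(\ell)$. Ties below are broken by a fixed ordering of the subsets.

Let $H$ minimize $\ell_m(X_H)$ among the sets of $n-m$ rows, and call $\kappa$ the minimum. This step uses only the design. If $\kappa=1$, both estimators are defined as LS. Otherwise let $J\subset H$ minimize $\mathrm{RSS}_J$ among the subsets of size $n-2m$. The initial estimator is $\hat\beta_0=\hat\beta_J$, that is, least trimmed squares (Rousseeuw, 1984) computed on $H$. Put
$$\zeta=\mu+2\log\frac{3n^2(1+1/\eta)}{(1-\kappa)(1-\ell)},\qquad\Delta=\sqrt{\frac{6\kappa\zeta}{1-\kappa}},$$
$$\hat\sigma=\exp\left(\sqrt{\frac\zeta\nu}+\frac\zeta\nu\right)\sqrt{\frac{\mathrm{RSS}_J}{\nu}},\qquad d=\|\hat\beta_{\rm LS}-\hat\beta_0\|_H .$$

The first estimator is
$$T_1=t\hat\beta_{\rm LS}+(1-t)\hat\beta_0,\qquad t=\min\left(1,\frac{\rho_1}d\right),\qquad\rho_1=\hat\sigma\left(r+\frac{2\sqrt k}n+\Delta\right),$$
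with $t=1$ if $d=0$. This is the explicit version of DCML, with weights one on $H$ and zero elsewhere.

For the second estimator put $v_H=p-\mathrm{trace}(S^{-1}S_H)$, which is the sum of the leverages of the rows outside $H$. Let
$$N=36(1+L)(1+1/\eta),\qquad s_0^2=2\log(kN^2),\qquad\tau^*=\max_{0\le j\le k}\{(\sqrt{q_j}+s_0)^2-2j\},$$
and define
$$T_2=\begin{cases}\hat\beta_{\rm LS}&\text{if }d\le\rho_2,\\ \hat\beta_0&\text{otherwise,}\end{cases}\qquad\rho_2=\hat\sigma\left(\sqrt{2v_H+\tau^*}+2\Delta\right).$$
The term $2v_H$ plays the role of the penalty in the $C_p$ criterion of Mallows (1973). Both estimators are regression-, affine- and scale-equivariant, and neither needs to know which rows are clean.

We shall use the following case-deletion inequality.

**Lemma 3.** *Let $K\subset K'$, with $S_K$ nonsingular and $S_K\succeq(1-\theta)S_{K'}$ for some $0\le\theta<1$. Then*
$$\|\hat\beta_{K'}-\hat\beta_K\|_K^2\le\theta\,(\mathrm{RSS}_{K'}-\mathrm{RSS}_K).$$

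**Proof:** Put $b=\hat\beta_{K'}-\hat\beta_K$ and $D=K'\setminus K$, and let $e_D$ be the residuals of $\hat\beta_{K'}$ on $D$. The normal equations give $S_Kb=X_D'e_D$. Hence $\|b\|_K^2\le\|b\|_D\|e_D\|$. Since $(1-\theta)\|b\|_D^2\le\theta\|b\|_K^2$, we get $(1-\theta)\|b\|_K^2\le\theta\|e_D\|^2$. Finally, $\mathrm{RSS}_{K'}-\mathrm{RSS}_K=\|b\|_K^2+\|e_D\|^2$. ∎

### 3.1 Efficiency

**Theorem 2.** *If $\nu\ge1$, then $T_1$ and $T_2$ belong to $\mathcal E$.*

**Proof:** Let $\ell_m(X)\le\ell$. We may assume $\kappa<1$. Since $S_H\succeq(1-\ell)S$, by (3) it suffices to show that
$$E\|T_i-\hat\beta_{\rm LS}\|_H^2\le\eta p(1-\ell),\qquad i=1,2.\tag{5}$$

For each of the at most $e^\mu$ candidates for $J$, we have $\mathrm{RSS}_J\sim\chi^2_\nu$ and $\mathrm{RSS}_H-\mathrm{RSS}_J\sim\chi_m^2$. Let $\mathcal B$ be the event that $\hat\sigma<1$ or $\mathrm{RSS}_H-\mathrm{RSS}_J>6\zeta$ for the selected $J$. By Lemma 1(a) and (d), $P(\mathcal B)\le2e^{\mu-\zeta}$. We always have
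$$\|T_i-\hat\beta_{\rm LS}\|_H^2\le d^2\le\frac{\|\hat\beta_{\rm LS}-\hat\beta_J\|_J^2}{1-\kappa}\le\frac{\mathrm{RSS}}{1-\kappa}.$$
Since $E(\mathrm{RSS}^2)\le3n^2$, the Cauchy–Schwarz inequality and the choice of $\zeta$ show that $\mathcal B$ contributes at most $\eta(1-\ell)/n$ to the left side of (5).

Put $W=\hat\beta_{\rm LS}-\hat\beta_H$, which is centered normal with covariance $S_H^{-1}-S^{-1}$. We can write
$$\|W\|_H^2=\sum_{i=1}^k\lambda_iZ_i^2,\qquad\ell\ge\lambda_1\ge\dots\ge\lambda_k\ge0,\qquad\sum_i\lambda_i=v_H,$$
with independent standard normal $Z_i$. Outside $\mathcal B$, Lemma 3 gives $\|\hat\beta_H-\hat\beta_0\|_H\le\Delta$, and so $d\le\|W\|_H+\Delta$.

Consider $T_1$. Outside $\mathcal B$,
$$\|T_1-\hat\beta_{\rm LS}\|_H=(d-\rho_1)_+\le(\|W\|_H-r-2\sqrt k/n)_+ .$$
By Lemma 1(c), the mean square of the right side is at most $e^{-2/n}g(r)\le(1-1/n)\eta p(1-\ell)$. This proves (5) for $T_1$.

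Now suppose that $\mathcal B$ fails and $d>\rho_2$. Then $\|W\|_H>\sqrt{2v_H+\tau^*}+\Delta$. Therefore $d^2\le4\|W\|_H^2\le4\sum_{i\le k}Z_i^2$ and, with $\lambda_{k+1}=0$,
$$\tau^*<\sum_{i=1}^k\lambda_i(Z_i^2-2)=\sum_{j=1}^k(\lambda_j-\lambda_{j+1})\sum_{i\le j}(Z_i^2-2).$$
The weights $\lambda_j-\lambda_{j+1}$ are nonnegative with sum at most one, and $\tau^*\ge0$. Hence $\sum_{i\le j}Z_i^2>(\sqrt{q_j}+s_0)^2$ for some $j$. By Lemma 1(b) this has probability at most $\pi=e^{-L}/N^2$.

By Lemma 1(a), the integral of a $\chi_k^2$ variable over an event of probability at most $\pi$ is at most $(2k+4\log(1/\pi)+4)\pi\le9pN\pi$. The contribution to (5) is thus at most $36pN\pi\le\eta p(1-\ell)/2$. Adding that of $\mathcal B$ proves (5) for $T_2$. ∎

### 3.2 Robustness

Now let the last $m$ observations be arbitrary, and assume $\alpha<1$. Let $Q$ be the maximum of $\mathrm{RSS}_G-\mathrm{RSS}_K$ over $K\subset G$ with $|G\setminus K|=2m$. It depends only on the clean data and is a maximum of at most $e^{2\mu}$ variables with law $\chi^2_{2m}$. Lemma 1(a) gives $EQ\le16\mu$.

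**Lemma 4.** *For all values of the outliers, $\kappa\le\alpha$ and*
$$(1-\alpha)S_G\preceq S_H\preceq\frac{S_G}{1-\alpha},\qquad\mathrm{RSS}_J\le\mathrm{RSS}_G,\qquad\|\hat\beta_0-\xi\|_G^2\le\frac{6\alpha Q}{1-\alpha}.$$

**Proof:** The set $G$ is a candidate for $H$, so $\kappa\le\alpha$. The set $G\cap H$ omits at most $m$ rows of $G$ and at most $m$ rows of $H$. Hence $S_{G\cap H}$ dominates both $(1-\alpha)S_G$ and $(1-\alpha)S_H$, which gives the matrix inequalities. Also $G\cap H$ contains a candidate for $J$, whence $\mathrm{RSS}_J\le\mathrm{RSS}_G$.

Let $K=G\cap J$. It omits at most $2m$ rows of $G$, so $S_K\succeq(1-\alpha)S_G\succeq(1-\alpha)^2S_J$. Both $\mathrm{RSS}_G-\mathrm{RSS}_K$ and $\mathrm{RSS}_J-\mathrm{RSS}_K$ are at most $Q$. Lemma 3 yields
$$\|\xi-\hat\beta_K\|_K^2\le\alpha Q,\qquad\|\hat\beta_0-\hat\beta_K\|_K^2\le2\alpha Q.$$
The last assertion follows because $(1+\sqrt2)^2<6$. ∎

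Since $\|T_i-\hat\beta_0\|_H\le\rho_i$, it follows that both estimators have finite $M_{\rm ad}$ whenever $\alpha<1$.

## 4 Asymptotic results

Fix $\eta$, let $n\to\infty$, and let $p$, $m$, $\ell$ and $X_0$ depend on $n$. Put $\omega=p+L$. We assume:

A) $\alpha<\ell$ and $\alpha\to0$.

B) $L=o(n)$.

C) $\alpha\mu=o(\omega)$.

Averaging over subsets of rows shows that $\alpha\ge\max(2m,p)/(n-m)$ when $\alpha<1$. Thus A implies that $m$, $p$ and $\mu$ are $o(n)$.

We also have
$$p+r^2\asymp\omega\asymp p+\tau.\tag{6}$$
Indeed, Lemma 1(a) gives $g(\sqrt k+s)\le2e^{-s^2/2}$, so $r^2=O(\omega)$. For $\ell\ge1/2$ we have $2\eta pe^{-L}\ge g(r)\ge P(\chi_1>\sqrt2(r+1))$, so $L=O(p+r^2)$. For $\ell<1/2$, $L$ is bounded. Finally, $q_j\le2j+4L$ gives $\tau\le4L$, while $\tau\ge q_1-2\sim2L$ as $L\to\infty$.

Call a random quantity *negligible* if its absolute value is bounded, for all outliers, by one function of the clean data whose mean square is $o(\omega)$. By Lemma 4 and C, $\|\hat\beta_0-\xi\|_G$ is negligible. Uniformly in the outliers we have $\zeta=O(\mu+L)=o(n)$, and therefore
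$$\Delta^2=o(\omega),\qquad\hat\sigma\le(1+o(1))\sqrt{\mathrm{RSS}_G/\nu},\tag{7}$$
where $\sqrt{\mathrm{RSS}_G/\nu}\to1$ in mean square.

### 4.1 Adaptive outliers

**Theorem 3.** *Under A–C,*
$$\inf_{T\in\mathcal E}M_{\rm ad}(T)\sim M_{\rm ad}(T_1)\sim E(\chi_p+r(\ell))^2 .$$

**Proof:** By Lemma 4,
$$\|T_1\|_G\le\|\xi\|_G+\|\hat\beta_0-\xi\|_G+(1-\alpha)^{-1/2}\rho_1 .$$
By (6) and (7), this is at most $\|\xi\|_G+r$ plus a negligible term. Since $\|\xi\|_G$ is distributed as $\chi_p$, we obtain $M_{\rm ad}(T_1)\le(1+o(1))E(\chi_p+r)^2$. By Theorem 2, $T_1\in\mathcal E$.

For the lower bound take $\lambda$ as in Theorem 1. Then $1-\lambda=(1-\ell)/(1-\alpha)$ and $(\sqrt\ell-\sqrt\lambda)^2\le\ell-\lambda=\alpha(1-\lambda)$. Minkowski's inequality gives
$$g(r(\lambda))^{1/2}\le\sqrt{\eta p(1-\lambda)}+\sqrt{\alpha k(1-\lambda)}=(1+o(1))\sqrt{\eta p(1-\ell)} .$$
By Lemma 1(c), $r(\lambda)\ge r(\ell)-o(\sqrt p)$. Now apply Theorem 1. ∎

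Suppose that $\ell$ is fixed, $p\to\infty$ and $k/p\to\gamma$. Then $\chi_k/\sqrt p\to\sqrt\gamma$ in mean square, and Theorem 3 becomes
$$\frac1p\inf_{T\in\mathcal E}M_{\rm ad}(T)\to(1+\sqrt c)^2,\qquad c=\left(\sqrt{\gamma\ell}-\sqrt{\eta(1-\ell)}\right)_+^2 .\tag{8}$$
Three consequences in this regime are worth noting.

- If $m\ge p$, the limit tends to 4 as $\ell\to1$, however low the prescribed efficiency.
- The excess over one is entirely due to (1), since $M_{\rm ad}(\hat\beta_0)\sim p$ by Lemma 4.
- On the scale of Maronna and Yohai the optimal threshold is $\delta=r^2/n=(c+o(1))p/n$. It has the form that they chose, with an explicit constant. For $m\ge p$, efficiency 95% and $\ell=1/2$ we get $c=0.297$. This optimality concerns our initial estimator and weights, and is not claimed for the MM version.

### 4.2 Fixed outliers

**Theorem 4.** *Under A–C, if $p+L\to\infty$, then*
$$\inf_{T\in\mathcal E}M_{\rm fix}(T)\sim M_{\rm fix}(T_2)\sim p+\tau .$$

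**Proof:** Take $X_0'X_0=I$. By (6), errors of size $o(\omega)$ may be ignored.

*Upper bound.* Fix the outliers. Then $W=\hat\beta_{\rm LS}-\xi=b-\Gamma\xi$, where $b=S^{-1}X_1'y_1$ and $\Gamma=I-S^{-1}$ are nonrandom and $0\preceq\Gamma\preceq I$. Put $v=\mathrm{trace}\,\Gamma$. Lemma 4 gives $v_H\le v+\alpha p$. Also $\tau^*=\tau+o(\omega)$, because $s_0^2=O(\log\omega)$ and $q_j=O(\omega)$.

Let $\mathcal A=\{d\le\rho_2\}$. By Lemma 4 and (7), on $\mathcal A$ the norm $\|W\|$ is at most $\sqrt{2v+\tau}$ plus a negligible term. Hence, uniformly in the outliers,
$$E(\|W\|^2-2v)1_{\mathcal A}\le\tau+o(\omega).$$
Now write
$$\|\hat\beta_{\rm LS}\|^2-\|\xi\|^2=(\|W\|^2-2v)+2b'\xi-2(\xi'\Gamma\xi-v).$$
The variable $\xi'\Gamma\xi$ has mean $v$ and variance at most $2p$. Further, $b'\xi=\|b\|Z$ with $Z$ standard normal, and $\|b\|\le\|W\|+\|\xi\|$. The Cauchy–Schwarz inequality gives $E|b'\xi|1_{\mathcal A}=O(\sqrt\omega)$. Therefore $E(\|T_2\|^2-\|\xi\|^2)1_{\mathcal A}\le\tau+o(\omega)$.

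Outside $\mathcal A$, $T_2=\hat\beta_0$ differs from $\xi$ by a negligible term. Thus $M_{\rm fix}(T_2)\le p+\tau+o(\omega)$.

*Lower bound.* Let $T\in\mathcal E$. If all outliers are zero, then $T-\xi$ is independent of $\xi$, so $M_{\rm fix}(T)\ge p$. Passing to subsequences, we may therefore assume that $\tau/\omega$ is bounded away from zero. Then $L\to\infty$. Let $j\ge1$ attain the maximum in (2), put $s=\sqrt{2\log L}$, and define $\rho>0$ by
$$\sqrt{\rho^2+j}=\sqrt{q_j}-2s .$$
This is possible for large $n$, and $\rho^2=q_j-j+o(\omega)$.

Use the design in the proof of Theorem 1, with $j$ in place of $k$ and a fixed $V$. Generate all the data from the model, and then add $\sqrt{1+a}\,\theta$ to the responses of the $j$ nonzero appended rows, where $\theta\in R^j$. Call the resulting law $P_\theta$, and call $\bar P$ its average over $\theta$ uniform on the sphere of radius $\rho$. The last $m$ observations are independent of the clean errors, so $M_{\rm fix}(T)$ is at least the MSE under $\bar P$.

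Under $P_\theta$, LS has mean $\sqrt\lambda V\theta$ and total variance at least $p-j$. It is independent of $D=T-\hat\beta_{\rm LS}$. Hence, for any $z>0$,
$$M_{\rm fix}(T)\ge p-j+(\sqrt\lambda\rho-z)_+^2\,\bar P(\|V'D\|\le z).\tag{9}$$
By (3), $E_0\|V'D\|^2\le\eta p(1-\lambda)$. Choose $z^2=2\eta p/((1-\alpha)L)=o(\omega)$. Markov's inequality gives $P_0(\|V'D\|>z)\le Le^{-L}$.

The vector $D$ is a function of the residuals. The block of the hat matrix on the $j$ rows is $\lambda I$, so the mean of the residual vector is a linear isometric image of $\theta$. Let $Z\sim N_j(\theta,I)$ be the corresponding coordinates of the residual vector. The likelihood ratio of the residuals under $\bar P$ and $P_0$ is the spherical average of $\exp(\theta'Z-\rho^2/2)$, which increases with $\|Z\|$.

Define $x$ by $P(\chi_j>x)=Le^{-L}$. Lemma 1(b) gives $x\ge\sqrt{q_j}-s=\sqrt{\rho^2+j}+s$. By the Neyman–Pearson lemma and Lemma 1(a),
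$$\bar P(\|V'D\|>z)\le\bar P(\|Z\|>x)\le1/L .$$
Since $\lambda\to1$, (9) yields $M_{\rm fix}(T)\ge p+q_j-2j-o(\omega)$, uniformly in $T$. ∎

For fixed $\ell$ and $p\to\infty$ we have $\tau=O(1)$. In contrast with (8), condition (1) then costs nothing to first order. As $L\to\infty$,
$$\tau\sim2L\quad\text{if }k=o(L),\qquad\qquad\tau\sim L/s_*\approx2.510\,L\quad\text{if }k\ge L,$$
where $s_*\in(0,1/2)$ solves $1-2s=e^{-4s}$.

The first relation follows from $q_1\sim2L$ and $q_j\le(\sqrt j+\sqrt{2L})^2$. For the second, $Ee^{s_*(\chi_j^2-2j)}=1$ gives $\tau\le L/s_*$. Conversely, put $z_*=1/(1-2s_*)$. By Cramér's theorem, $P(\chi_j^2>z_*j)=e^{-j(I_*+o(1))}$, where $I_*=s_*(z_*-2)>1$. For fixed $\epsilon>0$ and $j=[(1-\epsilon)L/I_*]\le k$, we thus have $q_j\ge z_*j$ eventually. Hence $\tau\ge(1-\epsilon-o(1))L/s_*$.

## 5 Random predictors

Let $X_0$ have independent standard normal entries. For an $N\times p$ matrix of this kind, the largest singular value exceeds $\sqrt N+\sqrt p+s$ with probability at most $e^{-s^2/2}$. If $N\ge p$, the same bound holds for the smallest one falling below $\sqrt N-\sqrt p-s$ (Davidson and Szarek, 2001). When $m+p=o(n)$, a union bound gives $\alpha=O_P((p+\mu)/n)$ and $\|S_G/n-I\|\to0$ in probability. Thus, for $\ell$ bounded away from zero, A–C hold in probability whenever
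$$p+L=o(n),\qquad m\log(en/m)=o\big(\sqrt{n(p+L)}\big).$$
Theorems 3 and 4 then apply conditionally on $X_0$, also with the loss $n\|T-\beta\|^2$.

It might be thought that the lower bound depends on the special designs used in Theorem 1. We now show that, when $m$ is large compared with $p$, one distribution of the predictors suffices. As in the simulations of Maronna and Yohai, the predictors are i.i.d., although here there is no intercept.

**Theorem 5.** *Fix $\eta$ and $\ell$, and let $m/p\to\infty$ and $m/n\to0$. Put $a=\ell/(1-\ell)$, $\pi=m/(2np)$ and*
$$F=(1-\pi)N(0,1)+\pi N(0,1+a/\pi).$$
*Let $T$ be regression-equivariant and invariant under permutations of the observations. Suppose that $E\|T\|^2\le(1+\eta)E\|\hat\beta_{\rm LS}\|^2$ when the entries of $X$ are i.i.d. with law $F$. Then, for standard normal clean predictors,*
$$nE\sup_{X_1,y_1}\|T\|^2\ge(1-o(1))E(\chi_p+r(\ell))^2 .$$

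**Proof:** Generate $X$ from $F$, and label each entry by its mixture component. Let $\Omega$ be the event that at most $m$ entries come from the second component. Their number is binomial with mean $m/2$, so $P(\Omega)\to1$. On $\Omega$, reorder the rows, using only the labels, so that the first $n-m$ contain no such entry. Given $\Omega$, they form a standard normal matrix $X_0$.

The law $F$ has variance $1+a$ and fourth moment $O(1/\pi)$. In the Frobenius norm,
$$E\|S/n-(1+a)I\|_F^2=O(p^2/m+p^2/n)=o(p),$$
and the same holds given $\Omega$. Likewise $E\|S_G/n-I\|_F^2=o(p)$ given $\Omega$.

Next, $S^{-1}\preceq S_G^{-1}$ and $E\|nS_G^{-1}\|^2=O(1)$ in the operator norm. The latter follows from the bound $P(1/s_{\min}\ge te\sqrt N/(N-p+1))\le t^{-(N-p+1)}$ for the smallest singular value of an $N\times p$ standard normal matrix, valid for $t\ge1$ and $N\ge p+4$ (Halko et al., 2011, Proposition 10.4). The trace norm satisfies $\|B^{-1}-c^{-1}I\|_*\le\sqrt p\,\|B^{-1}\|\,\|B-cI\|_F/c$. By the Cauchy–Schwarz inequality, given $\Omega$,
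$$E\|nS^{-1}-(1-\ell)I\|_*=o(p),\qquad E\|nS_G^{-1}-I\|_*=o(p).\tag{10}$$

Given any labels, the squared distance from a column of $X$ to the span of the others is stochastically at least $\chi^2_{n-p+1}$. The conditional mean of $\mathrm{trace}\,S^{-1}$ is therefore at most $p/(n-p-1)$. With (10), this gives $nE\|\hat\beta_{\rm LS}\|^2\le(1+o(1))p(1-\ell)$. The independence argument leading to (3), applied given $X$, now yields
$$nE(\|T-\hat\beta_{\rm LS}\|^2\mid\Omega)\le(1+o(1))\eta p(1-\ell).\tag{11}$$

From here on we condition on $\Omega$. Let $A=A(X_0,e_0)$ be $\sqrt n$ times the attainable set in the proof of Theorem 1, and put $W=\sqrt n(\hat\beta_{\rm LS}-\xi)$. Given $(X,e_0)$, $W$ is centered normal with covariance $\Gamma=nS_G^{-1}-nS^{-1}$. Enlarging the probability space if necessary, write $W=\Gamma^{1/2}Z$, with $Z$ standard normal and independent of $(X,e_0)$. By (10),
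$$E\|W-\sqrt\ell Z\|^2\le E\|\Gamma-\ell I\|_*=o(p).$$
Since $\mathrm{dist}(W,A)\le\sqrt n\|T-\hat\beta_{\rm LS}\|$, (11) gives $E\,\mathrm{dist}(\sqrt\ell Z,A)^2\le(1+o(1))\eta p(1-\ell)$. We have $k=p$ eventually, and $\mathrm{dist}(z,A)\ge(\|z\|-h(z/\|z\|))_+$. Lemmas 2 and 1(c) therefore give $w\ge r(\ell)-o(\sqrt p)$.

In the same way, (10) shows that $\sqrt n\xi$ is within mean square distance $o(p)$ of a standard normal vector independent of $A$. By Lemma 2 and Minkowski's inequality,
$$\Big(E\sup_{z\in A}\|\sqrt n\xi+z\|^2\Big)^{1/2}\ge\big(E(\chi_p+w)^2\big)^{1/2}-o(\sqrt p).$$
The left side is $(nE\sup_{X_1,y_1}\|T\|^2)^{1/2}$ for normal clean predictors. ∎
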